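# An On-Policy Variant of the Amortila–Jiang–Xie Lower Bound for General Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amortila, Jiang and Xie (2020) gave a linearly realizable value function that no amount of off-policy data can identify, despite good feature coverage. This note determines when the same failure occurs with *on-policy* data. For any summable weighting of future rewards and any length $L$ of the logged trajectories, learning is impossible exactly when the values along some reward-free path of $L$ steps form a positive definite sequence. Having a Bellman equation is therefore not enough. A sum of two discounted values obeys a two-step Bellman equation, yet the trajectory length it needs is of the order of the shorter effective horizon. We also show that the usual finite-horizon assumption is minimal: if realizability is dropped at a single stage, no number of on-policy transitions suffices.

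---

Amortila, Jiang and Xie (2020), adapting Wang, Foster and Kakade (2020), proved that discounted policy evaluation has infinite sample complexity under linear realizability and feature coverage. The failure has since been traced to a singular LSTD matrix (Perdomo et al., 2022; Amortila, Jiang and Szepesvári, 2023). Hardness also survives the best choice of data distribution (Zanette, 2021), bounded concentrability (Foster et al., 2022) and trajectory data (Jia et al., 2024). All of these lower bounds use distribution shift. The on-policy approximation lower bound of Mou, Pananjady and Wainwright (2020) uses misspecification instead.

We ask what remains with neither. For a single discount factor nothing remains, since LSTD is consistent on-policy (Bradtke and Barto, 1996; Tsitsiklis and Van Roy, 1997). We therefore place the discounted and finite-horizon criteria in one family and find every member for which the lower bound survives. Proposition 1 gives the exact criterion. Proposition 2 allows further value functions to be realizable. Proposition 3 shows that both the error and the trajectory length can be proportional to the horizon.

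Fix nonzero weights $w=(w_t)_{t\ge0}$ with $\|w\|_1<\infty$, and write
$$W(z)=\sum_t w_tz^t,\qquad V^w(s)=\sum_t w_t\,\mathbb E[R_t\mid s_0=s].$$
This covers discounting, finite horizons, independent random horizons of finite mean, and summable hyperbolic weights (cf. Fedus et al., 2019). An *instance* consists of a time-homogeneous Markov reward process with rewards in $[-1,1]$, a stationary distribution $\mu$, and known features $\varphi:\mathcal S\to\mathbb R^d$ satisfying
$$V^w=\langle\varphi,\theta\rangle,\qquad \|\varphi\|_2\le1,\qquad \mathbb E_\mu[\varphi\varphi^\top]\succeq\lambda I.$$
The data are $n$ independent trajectories $(s_0,R_0,\dots,R_{L-1},s_L)$ with $s_0\sim\mu$ and $L\ge1$.

We call $V^w$ *learnable* if, for all $d$ and $\lambda>0$, some estimator has worst-case error $\mathbb E\|\hat V-V^w\|_\infty\to0$. We call learning *impossible* if there are $d$ and $\lambda,\varepsilon>0$ such that, for every $n$, every estimator has error at least $\varepsilon$ with probability at least $1/3$ on some instance.

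Consider a deterministic path that pays finitely many nonzero real rewards $b_j$, none of them in its first $L$ steps:
$$0\xrightarrow{\;0\;}1\xrightarrow{\;0\;}\cdots\xrightarrow{\;0\;}L\xrightarrow{\;b_L\;}L+1\xrightarrow{\;b_{L+1}\;}\cdots$$
Its values are $a_j=\sum_kw_kb_{j+k}$, and we call $(a_0,\dots,a_L)$ a *profile*. The profiles form the linear space
$$\operatorname{span}\{(w_t,w_{t-1},\dots,w_{t-L}):t\ge L\}.\tag{1}$$
A sequence $(a_0,\dots,a_L)$ is *positive definite* if $[a_{|j-k|}]_{j,k=0}^L\succ0$. For matrix sequences we use the block matrix $[a_{j-k}]$, with $a_{-k}=a_k^\top$.

The example of Amortila, Jiang and Xie has profile $(\gamma,1)$, which is not positive definite. With a finite horizon $H>L$, the rewards $b_{H-1}=1$ and $b_H=-1$ give the profile $(1,0,\dots,0)$, which is. A positive definite profile is also the autocovariance of a stationary process. The construction uses such a process, unrelated to the rewards, to imitate a value function.

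We need two classical facts.

- **(F1)** A nonnegative cosine polynomial of degree $J$ equals $|h(e^{i\omega})|^2$ for a real polynomial $h$ of degree at most $J$ (Fejér–Riesz).
- **(F2)** Every positive definite sequence, scalar or matrix, has the form $k\mapsto\sum_g\sum_jg_{j+k}g_j^\top$ for finitely many finitely supported sequences $g$.

For (F2), note that these sums form a convex set. Every positive definite sequence gives the first autocovariances of a stable autoregression (Whittle, 1963). Truncating the impulse response puts it in the closure of that set. Positive definiteness is an open condition, and a convex set contains the interior of its closure.

**The construction.** Let $b$ be a path with a positive definite profile, scaled so that $a_0=1$. A *response* is a finitely supported sequence of column vectors $x_j=(v_j,u_j,r_j)$, $j\ge0$, with $v_j=\sum_kw_kr_{j+k}$. The middle coordinate is unconstrained. Responses form a linear space that is closed under the shift $(Sx)_j=x_{j+1}$.

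A list of $\ell$ responses, all vanishing for $j\ge J$, defines a chain as follows. The state $s_t=(\xi_{t-J-L+1},\dots,\xi_t)$ has blocks in $\mathbb R^\ell$, with one coordinate per response. It lies in the unit ball of $\mathbb R^M$, where $M=\ell(J+L)$. A transition drops the oldest block and draws a new one uniformly from those that keep the state in the ball. The uniform distribution $\mu$ is stationary, because it is invariant under permuting the blocks and under resampling one of them. Define
$$(V_t,U_t,R_t)=\sum_x\sum_jx_j\,\xi^x_{t-j},$$
and let $R_t$ be the reward at $s_t$. Up to the factor $1/(M+2)$, which we omit, the lag-$k$ covariance of this triple is $\sum_x\Gamma_x(k)$, where $\Gamma_x(k)=\sum_jx_{j+k}x_j^\top$.

For $\sigma=\pm1$, take the response $x^\sigma=(a,\sigma a,b)$. For $0\le k\le L$,
$$\Gamma_{x^\sigma}(k)-\Gamma_{Sx^\sigma}(k)=x^\sigma_k(x_0^\sigma)^\top=\begin{pmatrix}a_k&\sigma a_k&0\\ \sigma a_k&a_k&0\\ b_k&\sigma b_k&0\end{pmatrix}.\tag{2}$$
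The last row vanishes for $k<L$. For $k=L$ it concerns $R_L$, which is not observed. We call all other entries at lags $0,\dots,L$ *visible*.

Fix a scale $\tau>0$; the choice $\tau=1$ suffices until we treat long horizons. Set
$$y^\sigma=\frac{x^\sigma+Sx^\sigma}{2\tau}+\frac{\tau(x^\sigma-Sx^\sigma)}2,\qquad \tilde y^\sigma=\frac{x^\sigma+Sx^\sigma}{2\tau}-\frac{\tau(x^\sigma-Sx^\sigma)}2.$$
Since $\Gamma$ is quadratic, $\Gamma_{y^\sigma}-\Gamma_{\tilde y^\sigma}$ does not depend on $\tau$, so it equals (2).

Let $K_k$ be the middle diagonal entry of $\sum_\sigma(\Gamma_{y^\sigma}+\Gamma_{\tilde y^\sigma})(k)$. Choose $N>1$ so large that both
$$Na-K\qquad\text{and}\qquad(N-1/N)a-K\tag{3}$$
are positive definite on lags $0,\dots,L$. By (F2), they are the autocovariances of lists $\mathcal G_1,\mathcal G_2$ of responses of the form $(0,\cdot,0)$. With $\alpha_\sigma=(1/N+\sigma)/2$, define two chains.

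| | Responses, for $\sigma=\pm1$ | Raw features $\psi$ |
|---|---|---|
| Chain 1 | $y^\sigma,\ \tilde y^\sigma$, and $\mathcal G_1$ | $(V,\ U)$ |
| Chain 2 | $\sqrt{1+\alpha_\sigma}\,y^\sigma,\ \sqrt{1-\alpha_\sigma}\,\tilde y^\sigma$, and $\mathcal G_2$ | $(V-U/N,\ U)$ |

Pad the lists with zeros so that they share $\ell$ and $J$. Three properties need checking.

- **Realizability:** Each new block has conditional mean zero. Hence, at every state,
$$V^w(s_0)=\sum_x\sum_{j\ge0}\Big(\sum_kw_kr^x_{j+k}\Big)\xi^x_{-j}=V_0.$$
The value is thus $\psi_1$ in Chain 1 and $\psi_1+\psi_2/N$ in Chain 2.

- **Indistinguishability:** In Chain 1, symmetry in $\sigma$ makes $U$ uncorrelated with $V$ and $R$ at all lags, and $U$ has autocovariance $Na_k$ for $k\le L$. We have $\sum_\sigma\alpha_\sigma=1/N$ and $\sum_\sigma\sigma\alpha_\sigma=1$. By (2) and (3), passing to Chain 2 adds $a_k/N$ to the $VV$ entry and $a_k$ to the $VU$ and $UV$ entries. It changes no other visible entry. Replacing $V$ by $V+U/N$ in Chain 1 has exactly the same effect.

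  So the raw features and rewards along a trajectory have the same covariance matrix in both chains. In each chain they form a linear image $Bs_L$ of a uniform point of the ball. By rotation invariance, the law of $Bs_L$ depends only on $BB^\top$. The two laws are therefore equal.

- **Coverage:** Each coordinate of $\psi$ is a linear form in $s$. The two forms are nonzero and orthogonal, and their norms are the same in both chains. Dividing by these norms gives features $\varphi$ that range over the unit disk, with $\mathbb E_\mu[\varphi\varphi^\top]=I/(M+2)$.

Finally, divide the rewards by the norm $\rho>0$ of the linear form $R_0$, which is also common to both chains. Rewards now lie in $[-1,1]$. The two value functions differ by $2\varepsilon\varphi_2$, and we have
$$d=2,\qquad\lambda=\frac1{M+2},\qquad\varepsilon=\frac1{2\rho\sqrt N}.\tag{4}$$

**Hiding the state.** The learner also sees states. As in Foster et al. (2022) and Jia et al. (2024), we enlarge the state space so that they reveal nothing more.

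Fix keys $\zeta_1,\dots,\zeta_T$ in the torus $(\mathbb R/3\mathbb Z)^M$. Encode $s$ as $(\varphi(s),i,s+\zeta_i)$, with a fresh uniform tag $i\le T$ at each step. The new state space is the product of the disk, the tags and the torus. In both chains the feature map is the first coordinate. A triple that encodes a state behaves as that state. Any other triple behaves as the minimum-norm state with the same feature. Realizability then holds everywhere, and the encoded $\mu$ is stationary.

Draw the keys independently and uniformly. With probability at least $1-n^2(L+1)^2/T$, no tag repeats in the data. On that event the third coordinates are independent and uniform, given the rest of the data. For large $T$, the two data laws are thus within total variation $1/3$. No estimate is at distance less than $\varepsilon$ from both value functions. Hence, for some chain and some keys, the error is at least $\varepsilon$ with probability at least $1/3$.

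**The converse.** Call a nonzero real polynomial $q$ of degree at most $L$ a *Bellman polynomial* if $p=qW$ is a polynomial of degree less than $L$. Equivalently, its coefficient vector is orthogonal to (1). Let $P$ be the transition operator and $r$ the mean reward. Since $q(P)V^w=p(P)r$, the residual
$$\mathrm{TD}_q(\theta)=\sum_{k\le L}q_k\langle\varphi(s_k),\theta\rangle-\sum_{k<L}p_kR_k$$
has mean zero given the past up to $s_0$.

Suppose that no profile is positive definite. Separating (1) from the open convex cone of positive definite sequences gives a Bellman polynomial whose coefficient vector is nonnegative on that cone. The closure of the cone contains $(\cos k\omega)_k$, so
$$\operatorname{Re}q(e^{i\omega})\ge0\quad\text{for all }\omega.\tag{5}$$
Strict versions of (5) are familiar sufficient conditions in system identification (Ljung, 1977; Söderström and Stoica, 1983). We show that (5) itself implies learnability.

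Let $Z=(\varphi(s_0),\dots,\varphi(s_L),R_0,\dots,R_{L-1})$. Take two instances, with parameters $\theta,\theta'$ and expectations $\mathbb E,\mathbb E'$, whose second moments of $Z$ agree entrywise within $\delta$. Constants below depend on $w,L,d,\lambda$; note that $\|\theta\|,\|\theta'\|\le\|w\|_1/\sqrt\lambda$. Extend both stationary chains to negative times. Put $e_t=\langle\varphi(s_t),\theta-\theta'\rangle$, and write $c_k=\mathbb E[e_0e_k]=\int\cos(k\omega)\,d\nu$, where $\nu$ is the spectral measure. For a linear form $X$ in $Z$ with bounded coefficients,
$$\mathbb E\Big[X\sum_kq_ke_k\Big]=\mathbb E[X\,\mathrm{TD}_q(\theta)]-\mathbb E'[X\,\mathrm{TD}_q(\theta')]+O(\delta).\tag{6}$$

For $X=e_0$, both expectations on the right vanish, and the remainder is $O(\delta\|\theta-\theta'\|)$. Thus $\int\operatorname{Re}q\,d\nu=O(\delta\|\theta-\theta'\|)$. If (5) is strict, then $c_0\ge\lambda\|\theta-\theta'\|^2$ gives $\|\theta-\theta'\|=O(\delta)$.

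Otherwise, use (F1) to write $\operatorname{Re}q=|h|^2$, dividing $h$ by a power of $z$ so that $h_0\ne0$. For every $t$, the sum $\sum_kh_ke_{t+k}$ has $L^2$ norm $O(\sqrt\delta)$ in both instances. Solve these relations successively for $e_{-1},e_{-2},\dots$. Each $e_{-j}$ is then within $O_j(\sqrt\delta)$, in both $L^2$ norms, of one fixed linear combination $X_j$ of $e_0,\dots,e_L$.

Write $W=p^\circ/q^\circ$ in lowest terms. Then $q^\circ$ is a Bellman polynomial. It has no zero in the closed unit disk, where $W$ is finite. Applying (6) to $q^\circ$ and $X_j$ gives
$$\sum_kq^\circ_kc_{j+k}=O_j(\sqrt\delta)\qquad(j\ge0).$$
Choose a Taylor polynomial $g$ of $1/q^\circ$ with $|gq^\circ-1|\le1/2$ on the unit circle. Then
$$\frac{c_0}2\le\int\operatorname{Re}(gq^\circ)\,d\nu=\sum_{j,k}g_jq_k^\circ c_{j+k}=O(\sqrt\delta),$$
so $\|\theta-\theta'\|=O(\delta^{1/4})$.

The estimator returns the parameter of an instance whose second moments are closest to the empirical ones, up to slack $n^{-1/2}$. For that instance and the true one, $\mathbb E\delta=O(n^{-1/2})$. We have proved the following dichotomy.

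**Proposition 1.** *For every $w$ and $L$, exactly one of the following holds.*

1. *Some profile is positive definite. Then learning is impossible, already with $d=2$.*
2. *Some Bellman polynomial satisfies (5). Then $V^w$ is learnable with error $O(n^{-1/8})$, and $O(n^{-1/2})$ if (5) is strict.*

For example, the $H$-step value is learnable from its own realizability if and only if $L\ge H$.

**Extension to several value functions.** The usual finite-horizon assumption makes $H$ value functions realizable. More generally, let $\mathcal W$ be an $m$-dimensional space of summable sequences containing $w$, and assume that $V^{w'}$ is realizable for every $w'\in\mathcal W$. Fix a basis beginning with $w$. Weights, values and the entries of profiles become vectors in $\mathbb R^m$, which we identify with linear functionals on $\mathcal W$.

We claim that learning $V^w$ is impossible under the following condition.

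> **(★)** There are $f_1,f_2,\dots\in\mathbb R^m$, vanishing after some index $m'$, such that every $(f_i,\dots,f_{i+L})$ is a profile and some $f_i(w)\ne0$.

Let $\mathbf e_i$ be the standard basis of $\mathbb R^{m'}$. Define $A\mathbf e_i=\mathbf e_{i+1}/2$, with $A\mathbf e_{m'}=0$, and $D\mathbf e_i=2^if_i$. Then $DA^k\mathbf e_i=2^if_{i+k}$, for $0\le k\le L$, is the profile of a path $b^i$ with values $a^i$. Use the responses $x_j^{i,\sigma}=(a^i_j,\sigma A^j\mathbf e_i,b^i_j)$ for all $i\le m'$. After summing (2) over $i$, the visible entries involving rewards still vanish, and the remaining block is
$$\begin{pmatrix}DA^kD^\top&\sigma DA^k\\ \sigma A^kD^\top&A^k\end{pmatrix}.$$

The sequence $(A^k)$ is positive definite, because it is the autocovariance of an autoregression with coefficient $A$ and noise covariance $I-AA^\top\succ0$. Use it in place of $a$ in (3). The same computation shows that $(V,U)$ in Chain 1 is indistinguishable from $(V-DU/N,U)$ in Chain 2. Whiten these features on the range of their common covariance, and normalize and hide the state as before. This gives $d\le m+m'$. The two versions of $V^w$ differ because the first row of $D$ is nonzero, which proves the claim.

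We apply the claim twice.

*Single transitions.* Let $L=1$, and suppose that some shift $S^jw$ lies outside $\mathcal W$. Define $\mathcal W_0=\mathcal W$ and $\mathcal W_{j+1}=\{w'\in\mathcal W:Sw'\in\mathcal W_j\}$. This decreasing sequence is constant from index $m$ on, so $w\notin\mathcal W_m$.

The profiles are the pairs $(\Lambda\circ S,\Lambda)$ restricted to $\mathcal W$, where $\Lambda(w')=\sum_kw'_kb_{k+1}$. Every linear functional on the finite-dimensional space $\mathcal W+S\mathcal W$ has this form, since finitely supported sequences separate its points.

Suppose $f$ vanishes on $\mathcal W_{j+1}$. Set $\Lambda(Sw'+w'')=f(w')$ for $w'\in\mathcal W$ and $w''\in\mathcal W_j$. This is well defined, because $Sw'+w''=0$ forces $w'\in\mathcal W_{j+1}$. Extending $\Lambda$ gives a profile $(f,f')$ in which $f'$ vanishes on $\mathcal W_j$. Start from an $f_1$ that vanishes on $\mathcal W_m$ but not on $w$, and repeat. We reach $f_{m+1}=0$, so (★) holds.

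Conversely, suppose that all shifts of $w$ lie in $\mathcal W$. Put $\Sigma=\mathbb E_\mu[\varphi\varphi^\top]$ and $B=\Sigma^{-1}\mathbb E[\varphi(s_0)\varphi(s_1)^\top]$. The equations $V^{S^jw}=w_jr+PV^{S^{j+1}w}$ give
$$\theta^w=\sum_{j<J}w_jB^j\Sigma^{-1}\mathbb E[\varphi(s_0)R_0]+B^J\theta^{S^Jw}.$$
By stationarity, $B$ is nonexpansive in the $\Sigma$-norm, so the last term has $\Sigma$-norm at most $\sum_{j\ge J}|w_j|$. Plugging in empirical moments, with $J$ growing slowly, is uniformly consistent. This estimator is ordinary fitted evaluation.

*Trajectories of any length.* Suppose that $W$ is not a rational function. Let $\mathbf W$ be the vector of generating functions of the basis. Over the field $\mathbb R(z)$, choose a linear functional $\Lambda$ on the span of $1$ and the entries of $\mathbf W$, with $\Lambda(1)=0$ and $\Lambda(W)\ne0$. After clearing denominators, $\mathbf g=\Lambda(\mathbf W)$ is a vector of polynomials.

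If $(\mathbf q_0,\dots,\mathbf q_L)$ is orthogonal to all profiles, then $\mathbf q(z)^\top\mathbf W(z)$ is a polynomial. Applying $\Lambda$ gives $\mathbf q(z)^\top\mathbf g(z)=0$. Hence every coefficient window $(\mathbf g_t,\dots,\mathbf g_{t-L})$ is a profile, where $\mathbf g_t=0$ for $t<0$. The coefficients of $\mathbf g$ in reverse order satisfy (★).

If $W$ is rational, then $gq^\circ$ from the converse above is a Bellman polynomial for large $L$, and it satisfies (5) strictly. This completes the proof of the next result.

**Proposition 2.** *Suppose that all value functions with weights in $\mathcal W$ are realizable.*

1. *For $L=1$, $V^w$ is learnable if every shift of $w$ lies in $\mathcal W$. Otherwise learning is impossible, with $d\le2m$.*
2. *If $W$ is rational, then $V^w$ is learnable for all large $L$. Otherwise learning is impossible for every $L$.*

The nonzero shifts of the $H$-step weights are the $h$-step weights for $h\le H$, and these are linearly independent. Part 1 thus shows that none of the intermediate realizability assumptions can be dropped. Part 2 applies to $w_t=(1+t/H)^{-2}$, since summable weights with rational $W$ decay geometrically.

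**Extension to long horizons.** For quantitative bounds we need (F2) with control of the length. The following argument perturbs Pólya's criterion for convex sequences. Write $\Delta^2g_k=g_{k+1}-2g_k+g_{k-1}$, and suppose that
$$\beta:=g_0-g_1>0,\qquad4L\beta\le g_0\le6L\beta,\qquad\sum_{k=1}^{L-1}|\Delta^2g_k|\le\beta/10.\tag{7}$$
We show that $(g_0,\dots,g_L)$ is the autocovariance of a single sequence of length at most $50L$. That sequence is nonzero, so $g$ is in particular positive definite.

Put $\kappa_k=\Delta^2g_k$ for $1\le k<L$, and $\kappa_k=0.4\beta/L$ for $L\le k<3L$. We want $\sum\kappa_k=\beta$ and $\sum k\kappa_k=g_0$. The missing mass lies in $[0.1\beta,0.3\beta]$, and the missing first moment lies in $[2.3L\beta,4.9L\beta]$. Both can be supplied by nonnegative weights on two adjacent integers in $[7L,49L]$.

The sequence $j\mapsto\sum_k\kappa_k(k-|j|)_+$ has the same initial value, initial slope and second differences as $g$, so it extends $g$. Its Fourier transform is $\sum_k\kappa_k(1-\cos k\omega)/(1-\cos\omega)$. For $j<L$, average the inequality
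$$1-\cos j\omega\le2(1-\cos k\omega)+2(1-\cos(k+j)\omega)$$
over $L\le k<2L$. This gives $1-\cos j\omega\le\frac4L\sum_{k=L}^{3L-1}(1-\cos k\omega)$. The terms with $L\le k<3L$ therefore dominate those with $k<L$. The transform is nonnegative, and (F1) gives the required sequence.

*Two discount factors.* Let $w_t=\gamma_1^t+\gamma_2^t$ with $0<\gamma_2<\gamma_1<1$. Here $(1-\gamma_1z)(1-\gamma_2z)$ is a Bellman polynomial already for $L=2$. The profiles are the linear combinations of $(\gamma_1^{-k})$ and $(\gamma_2^{-k})$. With $\eta_i=1/\gamma_i-1$, they are the solutions of
$$\Delta^2a_{k+1}=(\eta_1+\eta_2)(a_{k+1}-a_k)-\eta_1\eta_2a_k.$$

Suppose $L\eta_2\le1/100$. Take $a_0=1$ and $a_1=1-\beta$, with $\beta=1/(5L)$. By induction along the profile, $|a_k|\le2$, $|a_{k+1}-a_k|\le2\beta$, and each second difference has magnitude at most $4\eta_2\beta+2\eta_2^2\le\beta/(20L)$. So (7) holds, and learning is impossible.

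Now let $L=2k$ with $k=\lceil\ln3/\ln(1/\gamma_2)\rceil$. A positive definite profile with $a_0=1$ would satisfy $|a_k|<1$ and $a_{2k}>2a_k^2-1$, by the principal submatrix at indices $0,k,2k$. Since $\gamma_1^{-k}>1$ and $\gamma_2^{-k}\ge3$, it would also satisfy
$$a_{2k}=a_k^2-(\gamma_1^{-k}-a_k)(\gamma_2^{-k}-a_k)<a_k^2-(1-a_k)(1+a_k)=2a_k^2-1.$$
No such profile exists, and $V^w$ is learnable.

*Any non-exponential shape.* Let $f:[0,\infty)\to[0,1]$ be nonincreasing and integrable, and let $w_t=f(t/H)$. Assume that $f$ is not almost everywhere a constant multiple of an exponential. Then the functionals $\chi\mapsto\int f\chi$ and $\chi\mapsto\int f\chi'$ on $C_c^\infty(0,\infty)$ are linearly independent. Indeed, a dependence would give $f=0$ or $f'=\eta f$ as distributions.

Choose $\chi_0,\chi_1$ dual to these functionals, and set $b_j=H^{-1}(\pi_0\chi_0+\pi_1\chi_1)(j/H)$ for $\pi\in\mathbb R^2$. This path pays nothing in its first $L=\lfloor c_1H\rfloor$ steps if $c_1>0$ is small. By Riemann sums, the linear map $\pi\mapsto(a_0,H(a_1-a_0))$ tends to the identity as $H\to\infty$. For large $H$ we can thus arrange $a_0=1$ and $a_0-a_1=\beta=1/(5L)$, with $\|\pi\|=O(H/L)$.

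Both $a$ and $b$ have length $O(H)$. For $0\le i\le3$, the $i$-th differences of $b$ are $O(\|\pi\|H^{-1-i})$. Those of $a$ are $O(\|\pi\|H^{-i})$, because $\|w\|_1=O(H)$. These constants depend only on $f$. In particular, $\sum_{k=1}^{L-1}|\Delta^2a_k|=O(1/H)$, which is at most $\beta/20$ once $c_1$ is small enough. Fix such a $c_1$, so that $\|\pi\|=O(1)$.

Run the construction with $\tau=\sqrt H$. The middle coordinates of $y^\sigma$ and $\tilde y^\sigma$ have $i$-th differences $O(H^{-1/2-i})$ for $0\le i\le2$. Therefore
$$K_0=O(1),\qquad|K_0-K_1|=O(1/H),\qquad\sum_{k=1}^{L-1}|\Delta^2K_k|=O(1/H).$$
The profile $a$ satisfies (7) with slack, and $\beta=\Theta(1/H)$. So both sequences in (3) satisfy (7) for a constant $N$. Each chain then needs five responses of length $O(H)$, which gives $M=O(H)$. The reward coordinates are $O(H^{-3/2})$, so $\rho=O(1/H)$. By (4), $\lambda=\Omega(1/H)$ and $\varepsilon=\Omega(H)$. Shorter trajectories carry no more information, and we obtain the last result.

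**Proposition 3.**

1. *For $w_t=\gamma_1^t+\gamma_2^t$ with $0<\gamma_2<\gamma_1<1$, the least length $L^\star$ at which $V^w$ is learnable satisfies, whatever $\gamma_1$ is,*
$$\frac{\gamma_2}{100(1-\gamma_2)}<L^\star\le\frac5{1-\gamma_2}.$$
2. *For every $f$ as above there is $c>0$ such that the following holds for all large $H$. With $w_t=f(t/H)$ and $L\le cH$, learning is impossible with $d=2$, coverage $\lambda\ge c/H$ and error $\varepsilon\ge cH$.*

Since $|V^w|=O(H)$, the error in part 2 is within a constant factor of that of always answering zero. The finite horizon is the case $f=\mathbf 1_{[0,1)}$.

**Final Remark.** Amortila, Jiang and Xie close by asking whether the finite-horizon and discounted settings differ fundamentally. On-policy, the answer depends on what is assumed realizable. If only the target value is, then one step of data suffices under discounting, while the finite horizon needs all $H$ steps. The two standard assumptions are both easy, and for the same reason: each requires realizability on the smallest shift-invariant space containing $w$. Proposition 2 shows that, for single transitions, no finite-dimensional space missing one of those shifts will do.

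Our hard instances have large state spaces. This is unavoidable, since on-policy data eventually identify a finite chain on the support of $\mu$. Two questions remain open. One is whether Proposition 3(2) holds with constant coverage. The other is the exact criterion for several realizable value functions at a fixed $L\ge2$.
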